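# Optimality of the Poisson Functional Representation for Rigid Finite Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The excess functional information $\Psi_n$ of $n$ independent copies of a pair $(X,Y)$ is the least redundancy of exact channel simulation with common randomness. For nonsingular finite channels it is known up to an additive constant. We determine this constant for strictly positive, nonlattice channels that satisfy a single-letter condition, which we call rigidity. For these channels,
$$\Psi_n=\tfrac12\log(2\pi e\,nV)-\gamma+o(1)$$
nats, where $V$ is the conditional variance of the information density given $Y$ and $\gamma$ is Euler's constant. The Poisson functional representation attains this value. A strictly positive channel with binary output is rigid if and only if it has at least four distinct rows. For any fixed output alphabet, a uniformly random channel satisfies our assumptions with probability tending to one as the number of inputs grows. The converse rests on a covering theorem for arbitrary codebooks. The binary symmetric channel is not rigid and is not covered.

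## I. Introduction

A random variable $Z$ is a functional representation of $(X,Y)$ if $Z$ is independent of $X$ and $Y$ is a function of $(X,Z)$. Such a $Z$ serves as common randomness for simulating $p_{Y|X}$, and $H(Y|Z)$ is the cost of describing $Y$. The best choice of $Z$ misses the mutual information by the excess functional information [2],
$$\Psi(X\to Y)=\inf_Z H(Y|Z)-I(X;Y)=H(Y|X)-\sup_Z I(Y;Z).$$

Coban, Shkel and Telatar [1] determined when $\Psi$ is zero. They showed that the channel must be singular, and that recognizing the zero case is NP-complete. For singular channels, $\Psi$ is at most one nat [5].

For nonsingular channels, the redundancy $\Psi_n=\Psi(X^n\to Y^n)$ of independent copies grows like $\frac12\log n$ [3], [4]. Recent work locates it within an additive constant [5]–[7]. Li [6] also found the best constant in a bound that depends only on the mutual information, which is a statement about the worst channel. These results leave open the constant for a given channel. In particular, they do not say whether a structured representation can beat the Poisson functional representation [2] by a fixed amount.

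The obstacle is the converse. The functional information bound of [2], [4] behaves like a union bound: it allows the likelihood sets of different outputs to fit together without overlap. A sharp converse has to show that they overlap as much as random sets do. Mulgund [8] proved a related comparison for Gaussian maxima using log-concavity, a tool that is not available on a finite alphabet.

We prove such a converse for strictly positive, nonlattice channels that are rigid in the sense of Definition 2. For these channels, likelihood sets of total probability $\lambda$, taken at typical levels, cover at most $1-e^{-\lambda}+o(1)$ of the input space. This determines $\Psi_n$ up to $o(1)$. No structure or moment condition is imposed on the representation.

The proof passes to a limit in which the codewords near a random input form a stationary particle system. We borrow this viewpoint from the theory of competing particle systems [9]–[11] and from the exchangeable description of spin glasses [12]. Liggett [9] and Ruzmaikina and Aizenman [10] obtain Poisson statistics when the particles move independently. Here their motions can be correlated through the codebook, and our main step is to show that rigidity rules this out.

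Section II introduces rigid channels, and Section III states the main results. Section IV describes the limiting system, and Section V concludes. Proofs are in the appendices.

## II. Preliminaries

The alphabets $\mathcal X$ and $\mathcal Y$ are finite, $|\mathcal Y|\ge2$, and $p_X$ has full support. Logarithms are natural. We write $W=p_{Y|X}$ and call $W_x=W(\cdot|x)$ a row.

### A. Basic Definitions

For words $\mathbf x,\mathbf y$ of length $n$, let
$$\imath(\mathbf x;\mathbf y)=\sum_{t=1}^n\log\frac{W(y_t|x_t)}{p_Y(y_t)},\qquad m(\mathbf y)=\mathbb E[\imath(X^n;\mathbf y)\mid Y^n=\mathbf y].$$
Put $V=\mathbb E[\operatorname{Var}(\imath(X;Y)\mid Y)]$ and $\sigma_n=\sqrt{nV}$. The channel is singular exactly when $V=0$. The standard normal density is denoted by $\varphi$.

**Definition 1.** The channel is *positive* if all its entries are positive. A positive channel is *nonlattice* if there is no $h>0$ such that all the numbers $\log\frac{W(y|x)}{W(y|x')}$ lie in $h\mathbb Z$.

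**Lemma 1.** *Let $W$ be positive and nonlattice. Let $\mathbf y\in\mathcal Y^n$ run through a sequence of words whose types converge to $p_Y$, and let $X^n\sim p_X^n$.*

*(a) There is a constant $C$, depending only on $p_{XY}$, such that $\Pr[\imath(X^n;\mathbf y)>v]\le Ce^{-v}/\sqrt n$ for all $v$ and all large $n$.*

*(b) If $v=m(\mathbf y)+O(\sqrt n)$, then*
$$\Pr[\imath(X^n;\mathbf y)>v]=(1+o(1))\,\frac{e^{-v}}{\sigma_n}\,\varphi\Big(\frac{v-m(\mathbf y)}{\sigma_n}\Big).$$

Since the sequences are arbitrary, both estimates hold uniformly.

### B. Rigid Channels

For $c\in\mathbb R^{\mathcal X}$ with $\sum_xc_x=0$ and nonzero $g\in[0,\infty)^{\mathcal Y}$, define
$$\Gamma_c(g)=\sum_xc_x\log\langle g,W_x\rangle .$$
This depends only on the direction of $g$, and it vanishes at the all-ones vector $\mathbf 1$. Let $e_b$ be the unit vector of $b\in\mathcal Y$.

**Definition 2.** A positive channel is *rigid* if for every $b\in\mathcal Y$ there is such a $c$ for which $\Gamma_c\ge0$, with equality exactly at the multiples of $\mathbf 1$ and of $e_b$.

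Rigidity does not depend on $p_X$. It is preserved when positive rows are added.

**Lemma 2.** *A positive channel with $|\mathcal Y|=2$ is rigid if and only if it has at least four distinct rows.*

**Lemma 3.** *For every $\mathcal Y$ there are finitely many distributions on $\mathcal Y$ and an $\epsilon>0$ with the following property. Every positive channel that has a row within $\epsilon$ of each of these distributions is rigid.*

We will use two consequences of the definition.

**Lemma 4.** *No two columns of a rigid channel are proportional. Moreover, the vector $c$ associated with $b$ satisfies*
$$\sum_xc_x\log W(b|x)=0,\qquad \kappa:=\sum_xc_x\log^2W(b|x)>0 .$$

See Appendix A for the proofs of Lemmas 1–4.

## III. Main Results

### A. The Constant Term

**Theorem 1.** *Let $W$ be positive, nonlattice and rigid. Then, for every $p_X$ of full support,*
$$\Psi_n=\tfrac12\log(2\pi e\,nV)-\gamma+o(1),\tag{1}$$
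*and the Poisson functional representation attains this value up to $o(1)$.*

The new part is the lower bound. Upper bounds for the Poisson representation are developed in [2], [6], [7]. We include a short derivation of the one we need and claim no novelty for it. See Appendix B for the proof.

**Corollary 1.** *Formula (1) holds for every positive nonlattice channel with binary output and at least four distinct rows. If $\mathcal Y$ is fixed and $k$ rows are drawn independently and uniformly from the simplex, then with probability tending to one as $k\to\infty$, (1) holds for every $p_X$ of full support.*

This follows from Lemmas 2 and 3, since a random channel is almost surely positive and nonlattice.

**Example 1.** Let $X$ be uniform on $\{\frac15,\frac25,\frac35,\frac45\}$ and let $Y\sim\mathrm{Bern}(X)$. The channel is nonlattice because $\log3/\log2$ is irrational. Here $V\approx0.1809$, so $\Psi_n-\frac12\log n$ converges to approximately $-0.013$ nats.

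### B. A Covering Theorem

**Theorem 2.** *Let $W$ be positive, nonlattice and rigid. For each $n$, let $\mathcal C_n\subseteq\mathcal Y^n$, and attach to each $\mathbf y\in\mathcal C_n$ a set*
$$B_{\mathbf y}=\{\mathbf x:\imath(\mathbf x;\mathbf y)>\tau(\mathbf y)\}.$$
*Suppose that, uniformly over $\mathbf y\in\mathcal C_n$, the type of $\mathbf y$ converges to $p_Y$ and $\tau(\mathbf y)=m(\mathbf y)+O(\sqrt n)$. If $\sum_{\mathbf y}p_X^n(B_{\mathbf y})\le\lambda+o(1)$, then*
$$\limsup_{n\to\infty}\ p_X^n\Big(\bigcup_{\mathbf y\in\mathcal C_n}B_{\mathbf y}\Big)\le1-e^{-\lambda}.$$

The union bound gives only $\min\{1,\lambda\}$. The constant $\gamma$ in (1) is the mean of the Gumbel law $\exp(-e^{-t})$, which arises from Theorem 2 with $\lambda=e^{-t}$.

## IV. Structure of Limiting Codebooks

In this section we reduce Theorem 2 to a statement about an infinite system. A codeword becomes a particle, and its height is $\imath(X^n;\mathbf y)-\tau(\mathbf y)$.

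### A. Stationary Configurations

A *configuration* $\omega$ consists of an input sequence $X\in\mathcal X^{\mathbb N}$ and a countable set of particles. Particle $j$ has a height $u_j\in\mathbb R$ and a word $y_j\in\mathcal Y^{\mathbb N}$. Distinct particles have distinct words, and only finitely many lie above any given height.

Two operations act on configurations. A finite permutation of $\mathbb N$ permutes the coordinates of $X$ and of all words. For $x^T\in\mathcal X^T$, the *replacement* $R_{x^T}$ overwrites $X^T$ with $x^T$ and adds
$$\sum_{t\le T}\log\frac{W(y_j(t)|x_t)}{W(y_j(t)|X_t)}$$
to each height $u_j$.

**Definition 3.** A random configuration is *$\lambda$-stationary* if the following hold.

- **(S1)** Its law is invariant under finite permutations.
- **(S2)** The sequence $X$ is i.i.d. $p_X$, and $X^T$ is independent of $R_{x^T}\omega$ for all $T$ and $x^T$.
- **(S3)** For all measurable $h\ge0$,
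$$\mathbb E\sum_jh(u_j,X,y_j)\le\lambda\int e^{-u}\,\mathbb E\,h(u,\tilde X,\tilde Y)\,du,$$
where $(\tilde X_t,\tilde Y_t)$ are i.i.d. $p_{XY}$.

**Lemma 5.** *In the setting of Theorem 2, there is a $\lambda$-stationary configuration such that*
$$\limsup_n p_X^n\Big(\bigcup_{\mathbf y} B_{\mathbf y}\Big)\le\Pr[\text{some particle has positive height}].$$

For a tuple $S=(j_1,\dots,j_r)$ of distinct particles, the $t$-th *column* is $(X_t,y_{j_1}(t),\dots,y_{j_r}(t))$. The *type* $\pi_S$ is the limiting empirical distribution of the columns. Neither operation changes it. A function of $(\omega,S)$ is *symmetric* if it is invariant under finite permutations.

**Lemma 6.** *Let $W$ be positive. In a $\lambda$-stationary configuration the following hold.*

*(a) Almost surely, every tuple has a type, and every single particle has type $p_{XY}$.*

*(b) If $w\ge0$ is symmetric and $h\ge0$ depends on the first $T$ columns, then*
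$$\mathbb E\sum_Sw\,h=\mathbb E\sum_Sw\int h\,d\pi_S^{\otimes T}.$$

*(c) Almost surely, every column of $S$ lies in the support of $\pi_S$, and the support of $\pi_S(\cdot|x)$ does not depend on $x$.*

### B. Independence of the Particles

Call $S$ *generic* if $\pi_S(x,y_1,\dots,y_r)=p_X(x)\prod_iW(y_i|x)$.

**Theorem 3.** *Let $W$ be rigid. In every $\lambda$-stationary configuration, almost surely every tuple of distinct particles is generic. Consequently,*
$$\Pr[\text{no particle has positive height}]\ge e^{-\lambda}.$$

Theorem 2 follows from Lemma 5 and Theorem 3.

The main step is the case of pairs. Suppose that a particle $j$ has companions whose words are correlated with its own. Their total likelihood is a linear form $\langle g,W_x\rangle$ in the row at any one coordinate. By stationarity, the mean of its logarithm depends on $x$ only through the height of $j$. The vector $c$ in Definition 2 cancels this dependence, which forces $g$ towards $\mathbf 1$ or $e_b$. Thus, at each coordinate, the companions either ignore $j$ or copy it. If they copied only some coordinates, their log-likelihood would diffuse relative to the height of $j$, and stationarity forbids this too. See Appendix C for the proofs.

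## V. Concluding Remarks

For positive, nonlattice, rigid channels, the excess functional information of $n$ copies is determined up to $o(1)$ by the single parameter $V$. No representation improves on the Poisson one by a fixed amount.

We have not settled all nonsingular channels. Positive binary-output channels with two or three distinct rows, including the binary symmetric channel, are not rigid. We also make no claim for lattice channels or for channels with zero entries. Rigidity enters essentially only in the treatment of pairs, so that is the step a proof for all positive nonlattice channels would have to replace.

## Appendix A: Proofs for Section II

**Proof of Lemma 1.** By a change of measure, the probability equals $\mathbb E[e^{-S};S>v]$, where $S=\imath(X^n;\mathbf y)$ is taken conditionally on $Y^n=\mathbf y$. This is a sum of bounded independent terms, with mean $m(\mathbf y)$ and variance $(1+o(1))\sigma_n^2$. The Berry–Esseen theorem bounds the mass of any unit interval by $O(n^{-1/2})$. Summing over intervals gives (a).

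Stone's theorem [13] states the following. For a sum $S_N$ of $N$ i.i.d. nonlattice terms with mean $\mu$ and variance $s^2$, and for each $h>0$,
$$\sup_v\Big|s\sqrt N\Pr[v<S_N\le v+h]-h\,\varphi\Big(\frac{v-N\mu}{s\sqrt N}\Big)\Big|\to0 .$$
Set aside $N=\lfloor n\min_yp_Y(y)/2\rfloor$ disjoint blocks of coordinates, each containing every output letter once. The block sums are i.i.d. and nonlattice. Convolving their sum with the remaining terms, which obey the central limit theorem, gives the same local estimate for $S$. Integrating $e^{-S}$, with the tail controlled as in (a), gives (b). ∎

**Proof of Lemma 2.** Let $\mathcal Y=\{0,1\}$ and $p_x=W(1|x)$. By symmetry, take $b=1$. For $r\in[0,1]$ put
$$h(r)=\Gamma_c(1-r,r)=\sum_xc_x\log\big(1-p_x+r(2p_x-1)\big).$$
If $h\ge0$ vanishes at $\frac12$ and $1$, then
$$\sum_xc_x=\sum_xc_xp_x=\sum_xc_x\log p_x=0.\tag{2}$$
With at most three distinct rows, (2) forces $h\equiv0$ by strict concavity of the logarithm.

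Given four distinct rows, choose a nonzero $c$ supported on them that satisfies (2). The logarithms in $h$ have distinct singularities, and at most one of them is constant. Hence $h$ is not constant. Over a common positive denominator, $h'$ has a numerator of degree at most two, because its cubic coefficient is a multiple of $\sum_x c_x$.

By (2), $h(\frac12)=h'(\frac12)=h(1)=0$. Rolle's theorem gives a second zero of $h'$ in $(\frac12,1)$. Both zeros are therefore simple, and there are no others. After changing the sign of $c$ if necessary, $h$ is positive except at $\frac12$ and $1$. We also obtain $h''(\frac12)>0$ and $h'(1)<0$. ∎

**Proof of Lemma 3.** Fix $b$. Let $\bar w$ be uniform on $\mathcal Y\setminus\{b\}$, and put $w^p=pe_b+(1-p)\bar w$. Consider the rows
$$w^{1/5},\ w^{2/5},\ w^{3/5},\ w^{4/5},\qquad w_y=w^{1/5}+\tfrac12(e_y-\bar w)\quad(y\ne b).$$
Lemma 2, applied to the first four rows, gives a function $\Gamma'\ge0$ that vanishes exactly when $\langle g,\bar w\rangle\in\{0,g_b\}$. The rows $w_y$ average to $w^{1/5}$. Hence
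$$\Gamma''(g)=\log\langle g,w^{1/5}\rangle-\frac1{|\mathcal Y|-1}\sum_{y\ne b}\log\langle g,w_y\rangle$$
is nonnegative, and it vanishes exactly when $g$ is constant off $b$.

So $\Gamma_c=\Gamma'+\Gamma''$ has the required zeros. On the simplex, its Hessian at the uniform distribution is positive definite. Its derivative at $e_b$ is positive in every inward direction.

The coefficients satisfy $\sum_xc_xW_x=0$ and $\sum_xc_x\log W(b|x)=0$. These $|\mathcal Y|+1$ equations are linearly independent, since the rows span $\mathbb R^{\mathcal Y}$ and $\log p$ is not affine. After a small perturbation of the rows, they therefore have a solution near $c$. The new function vanishes at $e_b$, vanishes with its gradient at the uniform distribution, and is $C^2$-close to the old one. It is thus positive elsewhere. Finally, take the union of these rows over $b$. ∎

**Proof of Lemma 4.** If columns $b$ and $b'$ were proportional, then $\Gamma_c(e_{b'})=\Gamma_c(e_b)=0$, contrary to Definition 2. The first identity says that $\Gamma_c(e_b)=0$. For the second, note that
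$$\int_0^T\log(1+rw)\,\frac{dr}r=\tfrac12\log^2(Tw)+\frac{\pi^2}6+o(1)\qquad(T\to\infty).$$
Hence $\kappa=2\int_0^\infty\Gamma_c(\mathbf 1+re_b)\,dr/r>0$. ∎

## Appendix B: Proofs for Section III

**Proof of Theorem 1.** Write $\mathbf X=X^n$ and $\mathbf Y=Y^n$.

*Part I. Achievability.* Let $Z=\{(\mathbf Y_i,T_i)\}$ be a Poisson process with intensity $p_Y^n\times dt$ on $\mathcal Y^n\times(0,\infty)$. Let $J$ minimize $T_ie^{-\imath(\mathbf X;\mathbf Y_i)}$. By the mapping theorem, $\mathbf Y=\mathbf Y_J$ has conditional law $W^n(\cdot|\mathbf X)$. Moreover, $T_J=e^{\imath(\mathbf X;\mathbf Y)}E$, where $E$ is standard exponential and independent of $(\mathbf X,\mathbf Y)$. Recall that $\log E$ has mean $-\gamma$ and variance $\pi^2/6$.

Let $f_{\mathbf y}$ be the normal density with mean $m(\mathbf y)-\gamma$ and variance $nV+\pi^2/6$. Put $\hat q_i=f_{\mathbf Y_i}(\log T_i)/T_i$. Since $\mathbb E\sum_i\hat q_i=1$, Jensen's inequality gives
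$$H(\mathbf Y|Z)\le H(J|Z)\le-\mathbb E\log\hat q_J=nI(X;Y)-\gamma+\tfrac12\log\big(2\pi e(nV+\pi^2/6)\big).$$

*Part II. Converse.* Take a representation $Z$ within $1/n$ of the infimum. Put
$$q_z(\mathbf y)=\Pr[\mathbf Y=\mathbf y\mid Z=z],\qquad U=\imath(\mathbf X;\mathbf Y)+\log q_Z(\mathbf Y),$$
so that $\Psi_n=-\mathbb EU+o(1)$.

Since $\mathbf X$ is independent of $Z$, the union bound and Markov's inequality give $\Pr[U>t]\le e^{-t}$. Together with Part I, this gives $\mathbb E|U|=O(\log n)$. Define
$$\zeta_z(\mathbf y)=\frac{-\log q_z(\mathbf y)-m(\mathbf y)}{\sigma_n}.$$
Then $\zeta=\zeta_Z(\mathbf Y)=(\imath(\mathbf X;\mathbf Y)-m(\mathbf Y)-U)/\sigma_n$ converges in law to a standard normal variable.

Call a word typical if its type is within $n^{-1/4}$ of $p_Y$. Fix $K$, and let $\mathcal C_z$ consist of the typical words with $|\zeta_z(\mathbf y)|\le K$. Let $\mathcal E$ be the event $\mathbf Y\in\mathcal C_Z$. Then $\Pr[\mathcal E^c]\to\epsilon_K$, where $\epsilon_K\to0$ as $K\to\infty$.

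For fixed $t$, give $\mathbf y\in\mathcal C_z$ the threshold
$$\tau(\mathbf y)=t-\log q_z(\mathbf y)+\log\frac{\varphi(\zeta_z(\mathbf y))}{\sigma_n}.$$
Lemma 1(b) gives $p_X^n(B_{\mathbf y})=(1+o(1))q_z(\mathbf y)e^{-t}$, uniformly in $z$ and $\mathbf y$. Theorem 2 holds for every sequence of codebooks, so it applies uniformly in $z$ with $\lambda=e^{-t}$.

Put $U'=U+\log(\sqrt{2\pi}\,\sigma_n)$ and $\xi=U'+\zeta^2/2$. On $\mathcal E$, the event $\xi>t$ says that $\mathbf X\in B_{\mathbf Y}$. Hence
$$\limsup_n\Pr[\mathcal E,\ \xi>t]\le1-\exp(-e^{-t}).\tag{3}$$
By Lemma 1(a) and the union bound,
$$\Pr[\mathbf Y\text{ typical},\ U'>t]\le C'e^{-t},\tag{4}$$
with $C'$ independent of $K$.

On $\mathcal E$ we have $\xi\le U'+K^2/2$, so (4) dominates the upper tail of $\xi$. Fatou's lemma and (3) give
$$\limsup_n\mathbb E[\xi;\mathcal E]\le\int_0^\infty(1-e^{-e^{-t}})\,dt-\int_0^\infty(e^{-e^{t}}-\epsilon_K)_+\,dt .$$
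The right side tends to $\gamma$ as $K\to\infty$.

The word $\mathbf Y$ is atypical with probability $O(e^{-2\sqrt n})$, and always $U'\le O(n)$. So (4) also gives
$$\limsup_n\mathbb E[U';\mathcal E^c]\le\int_0^\infty\min\{\epsilon_K,C'e^{-t}\}\,dt,$$
which tends to zero as $K\to\infty$. Finally, $\lim_n\mathbb E[\zeta^2;\mathcal E]\to1$ as $K\to\infty$. Since
$$\mathbb EU'=\mathbb E[\xi;\mathcal E]-\tfrac12\mathbb E[\zeta^2;\mathcal E]+\mathbb E[U';\mathcal E^c],$$
we conclude that $\limsup_n\mathbb EU'\le\gamma-\frac12$. This is the lower bound in (1). ∎

## Appendix C: Proofs for Section IV

**Proof of Lemma 5.** Pass to a subsequence that attains the limit superior. Permute the coordinates of the codebook uniformly at random, independently of an i.i.d. input sequence. Extend all codewords by a fixed letter. The heights and words form a point process on $(-\infty,\infty]\times\mathcal Y^{\mathbb N}$. It satisfies (S1) and (S2) for operations on the first $n$ coordinates.

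Fix $k$, a pattern $(a^k,b^k)$, and $t<t'\le\infty$. Apply Lemma 1(b) to the last $n-k$ coordinates of a codeword. The probability that $X^k=a^k$, that the permuted word $\mathbf y$ starts with $b^k$, and that its height lies in $(t,t']$ is
$$(1+o(1))\,p_X^k(a^k)\,p_Y^k(b^k)\,e^{\imath(a^k;b^k)}\,(e^{-t}-e^{-t'})\,p_X^n(B_{\mathbf y}).$$
The sum over $\mathbf y$ is at most $\lambda p_{XY}^k(a^k,b^k)(e^{-t}-e^{-t'})+o(1)$.

The expected mass of every compact set is thus bounded, which implies tightness in the vague topology [14]. Take a subsequential limit, jointly with $X$. Permutations and replacements are continuous, so the limit satisfies (S1) and (S2). Fatou's lemma gives (S3) and shows that there is no particle at height $0$ or $\infty$. Having no point in $[0,\infty]$ is an open condition, which gives the stated inequality.

Finally, among particles with the same word, keep only one of greatest height. This commutes with both operations, preserves (S3), and does not change the greatest height. ∎

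**Proof of Lemma 6.** The measure $\mathbb E\sum_S\delta_{(\omega,S)}$ is invariant under finite permutations. It is finite on the symmetric set where all heights of $S$ exceed $-D$ and at most $D'$ particles do. These sets exhaust the space.

On each of them, de Finetti's theorem [14] says that, given the invariant $\sigma$-field, the columns are i.i.d. with their limiting empirical law. This gives the existence of types, (b), and the first part of (c). The type of a single particle follows from (S3).

For the rest of (c), a column in the support occurs at some coordinate. Replacing the input there by any $x$ preserves null sets, by (S2), and does not change $\pi_S$. So the new column is also in the support. ∎

**Proof of Theorem 3.** Part I treats pairs, Part II treats larger tuples, and Part III proves the probability bound.

*Part I. Pairs are generic.*

Fix $x_0\in\mathcal X$ and $b\in\mathcal Y$. For a pair $(i,j)$, let $\pi_{ij}$ be the conditional law, under its type, of the letter of $i$ given that the input is $x_0$ and the letter of $j$ is $b$. Write $\delta_b$ for the point mass at $b$. We will show that almost surely
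$$\pi_{ij}\in\{W_{x_0},\delta_b\}.\tag{5}$$

This suffices. Fix $x_0$, and let $\mathcal B$ be the set of $b$ for which the second alternative holds. If $b\in\mathcal B$, the marginal law of the letter of $i$ gives
$$W(b|x_0)=W(b|x_0)+W(\mathcal B^c|x_0)\,W(b|x_0),$$
so $\mathcal B=\mathcal Y$. By Lemma 6(c), the two words then coincide, which is impossible for $i\neq j$. Hence $\mathcal B$ is empty for every $x_0$, and the pair is generic.

To prove (5), let $\mathcal K$ be a closed convex set of distributions that contains neither $W_{x_0}$ nor $\delta_b$. Countably many such sets cover all other distributions. Put $F(j)=\{i:\pi_{ij}\in\mathcal K\}$, and define a measure on pairs $(\omega,j)$ by
$$\mathbb M[h]=\mathbb E\sum_{j:F(j)\ne\emptyset}e^{u_j}h(\omega,j).$$
Suppose, for a contradiction, that $\mathbb M\ne0$. We write $u=u_j$. By (S3), the $u$-marginal of $\mathbb M$ is at most $\lambda\,du$.

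*Step 1: an invariance identity.* Let
$$\mathbb M_0[h]=\frac{\mathbb M[h;\ X_1=x_0,\ y_j(1)=b]}{p_{XY}(x_0,b)},\qquad d_x=\log\frac{W(b|x)}{W(b|x_0)} .$$
Let $R_x$ replace the first input by $x$. For symmetric $h$, (S2) and Lemma 6(b) give
$$\mathbb M[h\circ R_x;\ X_1=x_0,\ y_j(1)=b]=\frac{p_X(x_0)}{p_X(x)}\,e^{-d_x}\,p_{XY}(x,b)\,\mathbb M[h].$$
That is,
$$\mathbb M_0[h\circ R_x]=\mathbb M[h]\qquad\text{for every }x.\tag{6}$$

*Step 2: the total likelihood of the companions.* Let $L\ge1$ be large, and put
$$s=1+L^{-2},\qquad \Phi=\log\sum_{i\in F(j)}e^{su_i}.$$
This is symmetric, and it is finite by (S3). Replacing one input changes $\Phi$ by at most $2A$, where $A=\max_{x,x',y}\log\frac{W(y|x)}{W(y|x')}$.

By Lemma 4, some $d=d_{x_1}$ is nonzero. For $k\in\mathbb Z$, let $I_k$ be the event $u\in kd+[0,|d|)$. By (6), all $I_k$ have the same finite positive measure. Iterating (6) in either direction gives
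$$\mathbb M\big[I_k,\ |\Phi|>L+2A|k|\big]\le\mathbb M\big[I_0,\ |\Phi|>L\big].$$

The right side tends to zero as $L\to\infty$. Indeed, $\Phi\ge-2|\max_{i\in F(j)}u_i|$. Also,
$$e^\Phi\le\sum_{u_i\le0}e^{su_i}+\sum_{u_i>0}e^{2u_i},$$
where the first sum has mean at most $\lambda L^2$ and the second is almost surely finite. So $e^{\Phi}>e^L$ requires an event of vanishing probability, and on $I_0$ the measure $\mathbb M$ is finite and absolutely continuous with respect to the law of $\omega$.

Put $z=u/L$, $v=\Phi/L$, $\mathsf m=\mathbb M_0/L$ and $A_1=2+4A/|d|$. We have shown that
$$\mathsf m\big[|z|\le2,\ |v|>A_1\big]\to0,\qquad\liminf_{L\to\infty}\mathsf m\big[|z|\le\tfrac12\big]>0.\tag{7}$$
Moreover, the $z$-marginal of $\mathsf m$ is at most $\lambda\,dz$.

*Step 3: a test function.* Let $\alpha$ be the affine function
$$\alpha(G)=\frac{G(b)-W(b|x_0)}{1-W(b|x_0)},$$
and let $\Sigma$ be the segment from $W_{x_0}$ to $\delta_b$. By compactness, there is $\eta\in(0,1)$ such that every $G\in\mathcal K$ within distance $\eta$ of $\Sigma$ has $\eta\le\alpha(G)\le1-\eta$.

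Choose an integer $\nu\ge4/\eta$, and choose $\theta>0$ with $\eta\theta^2/3\ge2\nu+1$. Let $\rho(z)=(1-z^2)_+^\nu$. Let $\chi$ be smooth, nondecreasing and bounded, with bounded derivatives, and equal to $e^{\theta v}$ on $[-A_1,A_1]$. Put $\beta(z,v)=\rho(z)\chi(v)$ and
$$\mathcal L_a\beta=(1-a)\,\partial_z^2\beta+a\,(\partial_z+\partial_v)^2\beta .$$
We claim that
$$\mathcal L_a\beta\ge\beta\qquad\text{for }|v|\le A_1,\quad\eta\le a\le1-\eta.\tag{8}$$

On $|z|<1$, write $\rho=e^{-\psi}$. Direct differentiation gives $\psi''\le2\nu+2\psi'^2/\nu$. Therefore
$$\frac{\mathcal L_a\beta}\beta=(1-a)\psi'^2+a(\psi'-\theta)^2-\psi''\ge\frac\eta2\psi'^2+\eta(\psi'-\theta)^2-2\nu\ge\frac{\eta\theta^2}3-2\nu\ge1 .$$
For $|z|\ge1$, both sides of (8) vanish.

*Step 4: the contradiction.* Let $G$ be the law of $y_i(1)$ when $i\in F(j)$ is drawn with probability $e^{su_i-\Phi}$. Under $\mathbb M_0$, the map $R_x$ adds $d_x$ to $u$. It adds $D_x(G)+O(L^{-2})$ to $\Phi$, where
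$$D_x(G)=\log\sum_yG(y)\frac{W(y|x)}{W(y|x_0)} .$$

Take the vector $c$ associated with $b$ in Definition 2. Then $\Gamma(G):=\sum_xc_xD_x(G)$ is continuous and nonnegative, and it vanishes only at $W_{x_0}$ and $\delta_b$. By Lemma 4, $\sum_xc_xd_x=0$ and $\sum_xc_xd_x^2=\kappa>0$.

Apply (6) to $h=\beta(z,v)$, multiply by $c_x$, and sum over $x$. The right side vanishes. Taylor's formula on the left gives
$$L\,\mathsf m[\Gamma(G)\,\partial_v\beta]+\tfrac12\,\mathsf m[Q]=O(1/L),\qquad Q=\sum_xc_x\big(d_x\partial_z+D_x(G)\partial_v\big)^2\beta .\tag{9}$$
The first term is nonnegative, and $\mathsf m[Q]$ is bounded. Hence
$$\limsup_{L\to\infty}\mathsf m[Q]\le0,\qquad\mathsf m[\Gamma(G)\,\partial_v\beta]\to0.\tag{10}$$

Since $\partial_v\beta>0$ for $|z|<1$ and $|v|\le A_1$, (7) and (10) imply
$$\mathsf m\big[\operatorname{dist}(G,\{W_{x_0},\delta_b\});\ |z|\le1\big]\to0.\tag{11}$$
At the two points $G=W_{x_0}$ and $G=\delta_b$, we have $Q=\kappa\mathcal L_{\alpha(G)}\beta$. By continuity and (11),
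$$\mathsf m[Q]=\kappa\,\mathsf m[\mathcal L_{\alpha(G)}\beta]+o(1).$$

By Lemma 6(b) for pairs, the conditional mean of $G$ under $\mathbb M_0$, given the symmetric $\sigma$-field of $(\omega,j)$, is
$$\bar G=\sum_{i\in F(j)}e^{su_i-\Phi}\,\pi_{ij}\in\mathcal K .$$
The variables $z$ and $v$ are symmetric, and $\mathcal L_{\alpha(G)}\beta$ is affine in $G$. So we may replace $G$ by $\bar G$ in the last integral.

The distance to $\Sigma$ is convex. By (11) and Jensen's inequality, $\bar G$ is therefore within $\eta$ of $\Sigma$ on $|z|\le1$, outside a set of vanishing measure. Off that set, $\eta\le\alpha(\bar G)\le1-\eta$. Now (7) and (8) give
$$\liminf_{L\to\infty}\mathsf m[Q]\ge\kappa\liminf_{L\to\infty}\mathsf m\big[\beta;\ |v|\le A_1\big]>0 .$$
This contradicts (10), and (5) is proved.

*Part II. All tuples are generic.*

Let $r\ge2$, and assume that all tuples of at most $r$ particles are generic. Consider a nongeneric tuple $(S,l)$ with $S=(j_1,\dots,j_r)$.

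We first note that the letter of $l$ is not a function of the letters of $S$. Suppose it were. Since $(j_2,\dots,j_r,l)$ is generic, fixing the letters of $j_2,\dots,j_r$ would give a map $\mathcal Y\to\mathcal Y$ that preserves every row $W_x$. Such a map is a bijection, and by Lemma 4 it is the identity. Then $l=j_1$, which is false.

By Lemma 6(c), there are thus a pattern $\mathbf p\in\mathcal Y^r$ and letters $y\ne y'$ such that $(x,\mathbf p,y)$ and $(x,\mathbf p,y')$ lie in the support for every $x$. By Lemma 4, there are also $x,x'$ with
$$\frac{W(y|x')}{W(y|x)}\ne\frac{W(y'|x')}{W(y'|x)} .\tag{12}$$

Let $\mathcal T_\epsilon$ be the set of tuples $(S,l)$ such that every nonzero entry of the type is at least $\epsilon$, and some entry differs from its generic value by at least $\epsilon$. Every nongeneric tuple lies in some $\mathcal T_\epsilon$.

For fixed $y$, the sequences $\mathbb 1\{y_l(t)=y\}-W(y|X_t)$ are orthogonal for distinct $l$, with respect to limiting averages over $t$. This follows from Part I. Their inner products with the indicators of the columns of $S$ are exactly the deviations from the generic type. By Bessel's inequality, each $S$ has at most $C_\epsilon$ extensions in $\mathcal T_\epsilon$, for a constant $C_\epsilon$.

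Now let $X'$ be an independent i.i.d. input sequence, and put $\omega'=R_{X'^T}\omega$. By (S2), the pairs $(\omega,\omega')$ and $(\omega',\omega)$ have the same law. Given $(X^T,X'^T)$, define
$$\Delta=\sum_{t\le T}\log\frac{W(\tilde Y_t|X'_t)}{W(\tilde Y_t|X_t)},\qquad P_a(u)=\Pr[u+\Delta>a\mid X^T,X'^T],\qquad M_a=\sum_jP_a(u_j),$$
where the $\tilde Y_t\sim W_{X_t}$ are independent. By Lemma 6(b), $\mathbb EM_a$ is the mean number of particles of $\omega'$ above $a$. Hence $\mathbb EM_a\le\lambda e^{-a}$.

Fix $D$. Let $N$ count the tuples in $\mathcal T_\epsilon$ that meet two conditions:

- all their heights in $\omega'$ lie in $(-D,D]$;
- each possible value of $(X_t,X'_t,y_{j_1}(t),\dots,y_{j_r}(t))$ occurs for at least $\sqrt T$ indices $t\le T$.

We use the following form of the Kolmogorov–Rogozin inequality [15]. Suppose that $k$ terms of a sum of independent variables each have two atoms of mass at least $\epsilon$ at distance at least $d_0$. Then the sum lies in a given interval of length $2D$ with probability at most $C(\epsilon,d_0,D)/\sqrt k$.

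By Lemma 6(b), we may treat the first $T$ columns as i.i.d. given the symmetric data. Condition on both input sequences and on the letters of $S$. By (12), the increment of $l$ has at least $\sqrt T$ terms of this kind. Since $S$ is generic, the tuple is counted with conditional probability at most $O(T^{-1/4})\prod_{j\in S}P_{-D}(u_j)$, given the inputs and the symmetric data. Summing over tuples gives
$$\mathbb E[N;\ M_{-D}\le K]\le O(K^rT^{-1/4}).$$
Together with $\Pr[M_{-D}>K]\le\lambda e^D/K$, this shows that $\Pr[N\ge1]\to0$ as $T\to\infty$.

Now exchange the roles of $\omega$ and $\omega'$. For any tuple of $\omega$, the second condition holds for all large $T$, by the law of large numbers and because $S$ is generic. So, almost surely, $\omega$ has no tuple in $\mathcal T_\epsilon$ with heights in $(-D,D]$. Letting $D\to\infty$ and $\epsilon\to0$ completes the induction.

*Part III. The probability bound.*

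Apply Lemma 6(b) to the finite set of particles above $-D$, averaging over its orderings, and let $D\to\infty$. Since every tuple is generic,
$$\Pr[\omega'\text{ has no particle above }0]=\mathbb E\prod_j\big(1-P_0(u_j)\big).$$
The rows of $W$ are not all equal, so $\Delta\to-\infty$ in probability as $T\to\infty$. The heights are bounded above, and hence $\sup_jP_0(u_j)\to0$ in probability.

For $0\le p\le\epsilon<1$ we have $1-p\ge e^{-p/(1-\epsilon)}$. By Jensen's inequality, the right side is therefore at least
$$\mathbb E\,e^{-M_0/(1-\epsilon)}-o(1)\ge e^{-\lambda/(1-\epsilon)}-o(1).$$
Since $\omega'$ has the law of $\omega$, letting $T\to\infty$ and then $\epsilon\to0$ finishes the proof. ∎
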